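# Bethe-ADMM Converges on Average for Every Proximal Parameter

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Bethe-ADMM, the tree decomposition based algorithm of Fu, Wang and Banerjee for the linear programming relaxation of MAP inference. Its $O(1/T)$ ergodic guarantee requires $\alpha\ge\beta(2n-1)^2$, where $\alpha$ is the proximal parameter, $\beta$ is the penalty parameter and $n$ is the size of the largest tree. We show that no condition is needed. For all $\alpha,\beta>0$, linearly weighted averages of the iterates have objective error and consensus error $O(1/T)$, even when the iterates oscillate forever. The bound is uniform as $\alpha\to0$, and its one new constant does not depend on the potentials. Plain averages lose a factor $\log T$ in the objective, which cannot be removed uniformly in $\alpha$. Further, we find the sharp threshold above which the errors of the iterates themselves vanish. It is $\alpha=3\beta\sigma/8$, where $\sigma\le 2n-1$ is the largest number of shared nodes and edges in a tree.

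## 1 Introduction

A standard route to *maximum a posteriori* (MAP) inference in a discrete graphical model is the linear programming (LP) relaxation over the local polytope [15]. On large graphs, the LP is split into subproblems that are solved in parallel and driven to agreement, for example by the alternating direction method of multipliers (ADMM) [12, 13]. Bethe-ADMM [5] allows the subproblems to be arbitrary trees. It linearizes the quadratic penalty and adds a proximal term built from the Bethe entropy, so that an iteration costs one run of sum-product per tree.

The analysis of Bethe-ADMM, however, penalizes large trees. The $O(1/T)$ rate in [5] is proved for $\alpha\ge\beta(2n-1)^2$, whereas every parameter setting reported in the experiments of [5] has $\alpha=\beta$, also for trees with thousands of nodes. Later frameworks that contain the method [3, 16] likewise need the proximal term to dominate the linearized penalty. This is how one shows that a primal-dual energy decreases. Once $\alpha/\beta$ is too small, the energy can increase and the iterates need not converge.

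In this paper, we prove that the ergodic rate survives this instability. The energy may increase, but it never exceeds its initial value by more than $K\beta$, where $K$ depends only on the decomposition and the number of labels. We obtain three results. First, for all $\alpha,\beta>0$ and all potentials, weighted averages of the unmodified algorithm converge at rate $O(1/T)$, and averaged multipliers certify optimality at the same rate (Theorem 1). No uniqueness or nondegeneracy is assumed. Second, for $\alpha\ge3\beta\sigma/8$ all constants are explicit, and the inequality of [5] itself holds for $\alpha\ge\beta\sigma/2$ (Theorem 2). Third, examples show that neither the constant $3/8$ nor the logarithm in our bound for plain averages can be improved.

The first result is the main one. The value of $K$ that our proof gives is very large. We do not claim that a small $\alpha$ improves the worst-case complexity of solving the LP.

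Section 2 gives the background. Section 3 contains the analysis, Section 4 gives the examples, and Section 5 concludes.

## 2 Background and Related Work

We begin with the decomposed LP and then discuss the known guarantees. Unless marked otherwise, norms are Euclidean.

### 2.1 Problem Definition

Consider a pairwise Markov random field (MRF) on a graph $G=(V,E)$ with label set $\mathcal X$ of size $k$. Let $\mathbb T$ be a collection of trees $\tau=(V_\tau,E_\tau)$ that covers $G$, and let $n_\tau=|V_\tau|$. Let $L(\tau)$ be the polytope of nonnegative, normalized and locally consistent node and edge tables on $\tau$.

We stack the local variables as $m=(m_\tau)_\tau\in\mathcal M=\prod_\tau L(\tau)$. The *consensus subspace* $\mathcal C$ consists of the stacked vectors in which all copies of each table agree. We write $P$ for the orthogonal projection onto $\mathcal C^\perp$. The LP relaxation is

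$$\mathrm{OPT}=\min\{\langle\theta,m\rangle:\ m\in\mathcal M,\ Pm=0\}.\tag{1}$$

Here $\theta=(\theta_\tau)_\tau$ is any splitting of the negated potentials among the trees. The weights $\rho_\tau$ of [5] are absorbed into $\theta_\tau$.

For $\lambda\in\mathcal C^\perp$, the dual function $q(\lambda)=\min_{m\in\mathcal M}\langle\theta+\lambda,m\rangle$ is at most $\mathrm{OPT}$. We fix a solution $m^*$ of (1) and, by LP duality, a multiplier $\lambda^*\in\mathcal C^\perp$ with $q(\lambda^*)=\mathrm{OPT}$. Define

$$\Delta_\lambda(m)=\langle\theta+\lambda,m-m^*\rangle=\langle\theta,m\rangle-\mathrm{OPT}+\langle\lambda,Pm\rangle .\tag{2}$$

Then $\Delta:=\Delta_{\lambda^*}$ is nonnegative on $\mathcal M$.

A node or edge is *shared* if it belongs to at least two trees. Let $\sigma$ be the maximum over $\tau$ of the total number of shared nodes and edges of $\tau$. We assume $\sigma\ge1$, since otherwise the trees are independent. Clearly $\sigma\le\max_\tau(2n_\tau-1)$.

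We use the following standard facts [15]. Each $m_\tau\in L(\tau)$ is the marginal vector of a unique distribution that factors over $\tau$. The Bregman divergence $d_\phi(m_\tau\|m'_\tau)$ of the negative Bethe entropy $\phi$ is the Kullback–Leibler (KL) divergence between the corresponding distributions.

Let $\Omega=\prod_\tau\mathcal X^{V_\tau}$, and let $\chi(x)\in\mathcal M$ be the vector of indicator tables of $x\in\Omega$. We associate with $m\in\mathcal M$ the product of its tree distributions, which is a distribution on $\Omega$. Then $d(m\|m')=\sum_\tau d_\phi(m_\tau\|m'_\tau)$ is the KL divergence between these products. If $m^0$ is uniform, then

$$d(m\|m^0)\le D:=\log|\Omega|=\sum_\tau n_\tau\log k .$$

### 2.2 Convergence Guarantees for Linearized ADMM

The main theorem of [5] states that if $\alpha\ge\beta\max_\tau(2n_\tau-1)^2$, then

$$\langle\theta,\bar m^T\rangle-\mathrm{OPT}+\frac\beta2\|P\bar m^T\|^2\le\frac{\alpha|\mathbb T|\max_\tau d_\phi(m^*_\tau\|m^0_\tau)}{T}.\tag{3}$$

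Here $\bar m^T=\frac1T\sum_{t=1}^Tm^t$, where we index the average as the proof in [5] does. Bethe-ADMM is a special case of Bregman ADMM [16] and can also be read as a Bregman primal-dual method [3]. Both works prove $O(1/T)$ rates under a lower bound on the proximal weight. For Euclidean proximal terms, the classical lower bound can be multiplied by $3/4$, and this factor is optimal [1, 7]. Theorem 2 carries this factor over to the Bethe divergence. Theorem 1 concerns the range below it.

Other Bregman ADMMs have been analyzed for the Bethe variational problem [9] and for optimal transport, where linear convergence holds for a sufficiently large penalty [8]. Accelerated message passing [11] solves a smoothed LP, with the smoothing chosen according to the target accuracy. These results concern different iterations.

The closest precedents for Theorem 1 are boundedness theorems for iterations that do not settle down. The perceptron cycling theorem [2] treats a first-order recursion and gives the $O(1/T)$ moment matching of herding [6]. Our recursion is of second order. In one dimension, with $\alpha\to0$ and no objective, it is essentially the double-loop sigma-delta modulator with constant input, whose state is known to be bounded [4]. Bounded energy without regularization has also been proved for optimistic fictitious play in $2\times2$ zero-sum games [10].

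Our induction over subfamilies is in the spirit of [2] and of Robinson's analysis of fictitious play [14]. We are not aware of an earlier result that covers the second-order recursion in arbitrary dimension with a linear objective.

## 3 Algorithm and Analysis

We first derive an exact formula for the change of the energy. We then bound the sums of such changes for an abstract recursion, and finally deduce the rates.

### 3.1 Bethe-ADMM

The algorithm keeps a global variable $\mu$, which we identify with its stacked copies in $\mathcal C$. It starts from uniform $m^0=\mu^0$ and $\lambda^0=0$. With $y^t=\theta+\lambda^t+\beta(m^t-\mu^t)$, the updates are

$$m^{t+1}_\tau=\operatorname*{argmin}_{m_\tau\in L(\tau)}\ \langle y^t_\tau,m_\tau\rangle+\alpha\, d_\phi(m_\tau\|m^t_\tau),\tag{4}$$

$$\mu^{t+1}=\operatorname*{argmin}_{\mu\in\mathcal C}\ -\langle\lambda^t,\mu\rangle+\frac\beta2\|m^{t+1}-\mu\|^2,\tag{5}$$

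$$\lambda^{t+1}=\lambda^t+\beta(m^{t+1}-\mu^{t+1}).\tag{6}$$

By induction, $\lambda^t\in\mathcal C^\perp$ and $m^t-\mu^t=r^t:=Pm^t$. Note that $r^0=0$.

Let $p^t$ be the distribution on $\Omega$ associated with $m^t$. Among all distributions $p$ on $\Omega$, the minimizer of $\mathbb E_p\langle y^t,\chi\rangle+\alpha\,\mathrm{KL}(p\|p^t)$ is proportional to $p^te^{-\langle y^t,\chi\rangle/\alpha}$. It factors over the trees, so it also solves (4). The algorithm is therefore

$$p^{t+1}(x)\propto p^t(x)\exp\Big(-\frac{\langle\theta+\lambda^t+\beta r^t,\chi(x)\rangle}{\alpha}\Big),\qquad\lambda^{t+1}=\lambda^t+\beta r^{t+1}.\tag{7}$$

For $\lambda\in\mathcal C^\perp$, define the energy

$$\mathcal E^t_\lambda=\alpha\,d(m^*\|m^t)+\frac1{2\beta}\|\lambda^t-\lambda\|^2,\qquad \mathcal E^t=\mathcal E^t_{\lambda^*}.$$

The next lemma is the usual three-point computation [3, 5], kept as an equality.

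**Lemma 1** *For all $\alpha,\beta>0$ and $\lambda\in\mathcal C^\perp$,*

$$\mathcal E^{t+1}_\lambda-\mathcal E^t_\lambda=\frac\beta2\|r^{t+1}-r^t\|^2-\frac\beta2\|r^t\|^2-\alpha\,d(m^{t+1}\|m^t)-\Delta_\lambda(m^{t+1}).\tag{8}$$

*Proof:* Let $p^*$ be associated with $m^*$. By (7),

$$\begin{aligned}\alpha\big(d(m^*\|m^{t+1})-d(m^*\|m^t)+d(m^{t+1}\|m^t)\big)&=\alpha\sum_x\big(p^{t+1}(x)-p^*(x)\big)\log\frac{p^{t+1}(x)}{p^t(x)}\\&=-\Delta_\lambda(m^{t+1})-\langle\lambda^t-\lambda+\beta r^t,r^{t+1}\rangle .\end{aligned}$$

The second term of the energy changes by $\langle\lambda^t-\lambda,r^{t+1}\rangle+\frac\beta2\|r^{t+1}\|^2$. Adding the two expressions gives (8). ■

### 3.2 A Uniform Bound on Energy Growth

For small $\alpha$, the right side of (8) can be positive. We bound its sums by induction on the number of configurations. Deleting unlikely configurations perturbs the recursion, so we allow a small error from the start.

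Let $(a_i)_{i\in I}$ be a finite nonempty family in a finite-dimensional Euclidean space $X$. Write $Ap=\sum_ip_ia_i$ and $M=1+\max_i\|a_i\|$. An *orbit* of the family consists of a number $\vartheta\in(0,1]$, a vector $s\in\mathbb R^I$ with $s\ge0$, and sequences $z_t\in\mathbb R^I$ and $w_t,g_t\in X$ on a finite interval of integers, such that

$$z_{t+1}=z_t-s-A^\top(w_t+g_t),\qquad w_{t+1}=w_t+g_{t+1}.\tag{9}$$

Let $p_t$ be the distribution with $p_{t,i}\propto e^{z_{t,i}/\vartheta}$, and let $e_t=g_t-Ap_t$. The *defect* of the orbit is $\sum_t\|e_t\|$. Restricting an orbit to a subinterval does not increase its defect. In analogy with (8), put

$$\begin{gathered}b_t=\tfrac12\|g_{t+1}-g_t\|^2-\tfrac12\|g_t\|^2,\qquad h_t=\vartheta\,\mathrm{KL}(p_{t+1}\|p_t)+\langle s,p_{t+1}\rangle\ge0,\\ J(t,t')=\sum_{j=t}^{t'-1}(b_j-h_j).\end{gathered}\tag{10}$$

If the defect is at most $1$, then $\|g_t\|\le M$ and $b_t=\frac12\|g_{t+1}\|^2-\langle g_{t+1},g_t\rangle\le\frac32M^2$. Since $\vartheta\le1$, we also have $p_{t,i}\le\exp(z_{t,i}-\max z_t)$.

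Let $F(z)=\vartheta\log\sum_ie^{z_i/\vartheta}$. Then $\vartheta\,\mathrm{KL}(p_{t+1}\|p_t)=\langle p_{t+1},z_{t+1}-z_t\rangle-F(z_{t+1})+F(z_t)$. Substituting (9) and summing gives

$$J(t,t')=F(z_{t'})-F(z_t)+\tfrac12\|w_{t'}\|^2-\tfrac12\|w_t\|^2-\sum_{j=t}^{t'-1}\langle e_{j+1},w_j+g_j\rangle .\tag{11}$$

We call the family *stable* if there are $\epsilon\in(0,1]$ and $c,C>0$ such that every orbit with defect at most $\epsilon$ satisfies

$$J(t,t')\le C-c\,\|w_{t'}-w_t\|\qquad\text{for all }t\le t'.\tag{12}$$

The constants may not depend on $\vartheta$, $s$, the initial state or the length of the orbit. The last term in (12) drives the induction: a large movement of $w$ pays for the additive constant.

We first show that we may discard the directions in which all $a_i$ agree.

**Lemma 2** *Let $\Pi$ be the orthogonal projection onto $X_0=\operatorname{span}\{a_i-a_{i'}:i,i'\in I\}$. If $(\Pi a_i)_{i\in I}$ is stable in $X_0$, then $(a_i)_{i\in I}$ is stable in $X$.*

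*Proof:* Let $\epsilon,c,C$ be constants for the projected family. Take an orbit of the original family with defect at most $\epsilon$. We have $a_i=\Pi a_i+a^\perp$ with $a^\perp$ independent of $i$. After adding a suitable multiple of the all-ones vector to each $z_t$, the sequence $(z_t,\Pi w_t,\Pi g_t)$ is therefore an orbit of the projected family. It has the same $p_t$ and $h_t$, and its errors are $\Pi e_t$.

The component of $g_j$ orthogonal to $X_0$ is $a^\perp+f_j$, where $f_j=e_j-\Pi e_j$ and $\sum_j\|f_j\|\le1$. With $n=t'-t$, these components contribute

$$\sum_{j=t}^{t'-1}\Big(\tfrac12\|f_{j+1}-f_j\|^2-\tfrac12\|a^\perp+f_j\|^2\Big)\le2+\|a^\perp\|-\frac n2\|a^\perp\|^2$$

to $J(t,t')$. The orthogonal component of $w_{t'}-w_t$ has norm at most $n\|a^\perp\|+1$. Let $c'=c$ if $a^\perp=0$, and $c'=\min\{c,\|a^\perp\|/2\}$ otherwise. Adding (12) for the projected orbit gives

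$$J(t,t')\le C+2+\|a^\perp\|+c'-c'\|w_{t'}-w_t\|.\qquad■$$

Next, the bound for a subfamily applies as long as the other indices carry little mass.

**Lemma 3** *Let $\emptyset\ne S\subseteq I$, and assume that $(a_i)_{i\in S}$ is stable. There are $\epsilon'\in(0,1]$ and $c',C'>0$ such that every orbit of $(a_i)_{i\in I}$ on $[t,t']$ with defect at most $\epsilon'$ and $\sum_{j=t}^{t'}p_j(I\setminus S)\le\epsilon'$ satisfies $J(t,t')\le C'-c'\|w_{t'}-w_t\|$.*

*Proof:* Let $\epsilon,c,C$ be constants for the subfamily, and put $\epsilon'=\epsilon/(1+2M)$. Delete the coordinates of $z_j$ and $s$ outside $S$, keeping $w_j$ and $g_j$. This gives an orbit of the subfamily, whose distribution $p^S_j$ is $p_j$ conditioned on $S$. Since $\|Ap_j-Ap^S_j\|\le2Mp_j(I\setminus S)$, its defect is at most $\epsilon$. It has the same $b_j$. Write $h_j^S$ for its value of $h_j$.

Let $\eta_j=p_{j+1}(I\setminus S)$ and $Q=C+cM+\frac32M^2$. The chain rule for the KL divergence and $s\ge0$ give

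$$h_j\ge(1-\eta_j)h_j^S\ge\min\{h_j^S,Q\}-\eta_jQ .$$

Hence $J(t,t')\le Q+\sum_j(b_j-\min\{h^S_j,Q\})$.

Suppose that $l$ steps have $h^S_j>Q$. Each of them contributes at most $\frac32M^2-Q\le-C-c\|w_{j+1}-w_j\|$ to the last sum. The other steps form $l+1$ possibly empty runs, and (12) for the subfamily applies to each run. Summing and using the triangle inequality gives $J(t,t')\le Q+C-c\|w_{t'}-w_t\|$. ■

We can now prove the main lemma.

**Lemma 4** *Every finite family is stable.*

*Proof:* We use induction on $N=|I|$. By Lemma 2, we may assume that the differences $a_i-a_{i'}$ span $X$. If $X=\{0\}$, then $J\le0$ and we are done. This covers $N=1$.

Otherwise, write $\operatorname{osc}v=\max_iv_i-\min_iv_i$, and write $\operatorname{conv}S$ for the convex hull of $\{a_i:i\in S\}$. Choose $\nu,\delta,\kappa>0$ such that:

- $\operatorname{osc}(A^\top x)\ge\nu\|x\|$ for all $x\in X$;
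- $\operatorname{dist}(0,\operatorname{conv}S)\ge\delta$ whenever $\emptyset\neq S\subseteq I$ and $0\notin\operatorname{conv}S$;
- $\min\{\|y\|_1:y\ge0,\ Ay=x\}\le\kappa\|x\|$ for every $x$ in the cone generated by the $a_i$.

The last choice is possible because, by Carathéodory's theorem, each such $x$ is a nonnegative combination of linearly independent $a_i$.

Apply the induction hypothesis and Lemma 3 to all proper subfamilies. We obtain $\epsilon_0\in(0,1]$ and $c_0,C_0>0$ such that orbits with defect at most $\epsilon_0$ satisfy

$$J(t,t')\le C_0-2c_0\|w_{t'}-w_t\|\tag{13}$$

whenever $\sum_{j=t}^{t'}p_j(I\setminus S)\le\epsilon_0$ for some nonempty $S\subsetneq I$. We enlarge $C_0$ so that (13) also holds whenever $t'-t\le3$. Define, in this order,

$$\Lambda=\frac{3C_0}{c_0},\qquad\rho=M(\Lambda+2M),\qquad\gamma=1+\log\frac{2N}{\epsilon_0},\qquad R=N(2\rho+\gamma),$$

$$H=\Big\lceil\frac{\Lambda+2M+1}\delta\Big\rceil,\qquad Z=H(R+2\rho)+\log\frac{N(H+1)}{\epsilon_0},\qquad W=\frac{2R}\nu .$$

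All of these depend only on the family. Fix an orbit with defect at most $\epsilon\le\epsilon_0$, where $\epsilon$ will be chosen in Step 5. Put

$$v_t=s+A^\top w_t,\qquad S_t=\{i:z_{t,i}\ge\max z_t-Z\}.$$

Call a time $t$ *resting* if $\operatorname{osc}v_t\le R$ and, in addition, either $S_t=I$ or $0\in\operatorname{conv}S_t$.

Let $t^+$ be the first time after $t$ with $\|w_{t^+}-w_t\|\ge\Lambda$, or the last time of the orbit if there is none. By (9),

$$\|z_{j+1}-z_j+v_t\|_\infty\le\rho\qquad(t\le j<t^+).\tag{14}$$

Steps 1 and 2 show that if $t$ is not resting, then

$$J(t,t')\le3C_0-2c_0\|w_{t'}-w_t\|\qquad(t\le t'\le t^+).\tag{15}$$

**Step 1: $\operatorname{osc}v_t>R$.** The sorted entries of $v_t$ have a gap of at least $2\rho+\gamma$. Let $I_1$ be the set of indices above this gap and $I_2$ the set below it. By (14), the number

$$\zeta_j=\max_{i\in I_2}z_{j,i}-\max_{i\in I_1}z_{j,i}$$

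increases by at least $\gamma$ at each step of $[t,t']$.

The times with $\zeta_j\le-\gamma$ form an initial segment of $[t,t']$, on which

$$\sum_jp_j(I_2)\le N\sum_{l\ge1}e^{-l\gamma}\le\epsilon_0 .$$

The times with $\zeta_j\ge\gamma$ form a final segment, on which likewise $\sum_jp_j(I_1)\le\epsilon_0$. Either segment may be empty. At most two times have $|\zeta_j|<\gamma$, so the remaining steps form an interval of length at most three. Applying (13) to these at most three pieces gives (15).

**Step 2: $\operatorname{osc}v_t\le R$, $S_t\ne I$ and $0\notin\operatorname{conv}S_t$.** For $t\le j\le\min\{t^+,t+H\}$, inequality (14) gives $\operatorname{osc}(z_j-z_t)\le H(R+2\rho)$. By the choice of $Z$, we have $p_j(I\setminus S_t)\le\epsilon_0/(H+1)$ at these times.

Suppose that $t^+>t+H$. Then $w_{t+H}-w_t=\sum_{j=t+1}^{t+H}g_j$ lies within $(2M+1)\epsilon_0$ of $H\cdot\operatorname{conv}S_t$. Its norm is thus at least $H\delta-2M-1\ge\Lambda$, contrary to the definition of $t^+$. Hence $t^+\le t+H$, and (13) with $S=S_t$ gives (15).

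**Step 3: intervals without resting times.** We claim that if no time strictly between $t$ and $t'$ is resting, then

$$J(t,t')\le4C_0-c_0\|w_{t'}-w_t\|.\tag{16}$$

We may assume $t<t'$. Bound the first step by (13). Split the rest at the times $t_0=t+1$ and $t_{l+1}=\min\{t_l^+,t'\}$, stopping at $t'$. Each piece satisfies (15). On each piece except possibly the last, $w$ moves by at least $\Lambda=3C_0/c_0$, so that $J(t_l,t_{l+1})\le-c_0\|w_{t_{l+1}}-w_{t_l}\|$. Summing proves (16).

**Step 4: intervals with resting endpoints.** Let $t\le t'$ be resting. Since $A^\top(w_{t'}-w_t)=v_{t'}-v_t$, we have $\|w_{t'}-w_t\|\le W$. We claim that

$$J(t,t')\le C_1+\epsilon\max_{t\le j\le t'}\|w_j-w_t\|\tag{17}$$

for a constant $C_1>0$ that depends only on the family, and not on $\epsilon$. Put $n=t'-t$ and

$$x=\sum_{j=t+1}^{t'}Ap_j=w_{t'}-w_t-\sum_{j=t+1}^{t'}e_j,\qquad\text{so that}\quad\|x\|\le W+1 .$$

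If $0\notin\operatorname{conv}I$, then $n\delta\le W+1$, and $J(t,t')\le\frac32M^2(W+1)/\delta$.

If $0\in\operatorname{conv}I$, then $0\in\operatorname{conv}S_{t'}$ under either alternative in the definition of a resting time. Choose a distribution $\pi$ on $S_{t'}$ with $A\pi=0$. Then $F(z_{t'})\le\langle\pi,z_{t'}\rangle+Z+\log N$ and $F(z_t)\ge\langle\pi,z_t\rangle$. By (9),

$$F(z_{t'})-F(z_t)\le Z+\log N-n\langle\pi,s\rangle .\tag{18}$$

Since $s\ge0$ and $\operatorname{osc}v_t\le R$, every $i$ satisfies

$$\langle w_t,a_i\rangle\le v_{t,i}\le\langle\pi,v_t\rangle+R=\langle\pi,s\rangle+R .$$

Let $y\ge0$ solve $Ay=x$ with the least $\ell_1$ norm. Then $\|y\|_1\le\kappa(W+1)$. Also $\|y\|_1\le n$, because $\sum_{j=t+1}^{t'}p_j$ is a solution. Therefore

$$\langle w_t,x\rangle\le\|y\|_1\big(\langle\pi,s\rangle+R\big)\le n\langle\pi,s\rangle+\kappa(W+1)R .\tag{19}$$

Now rewrite (11) as

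$$J(t,t')=F(z_{t'})-F(z_t)+\langle w_t,x\rangle+\tfrac12\|w_{t'}-w_t\|^2-\sum_{j=t}^{t'-1}\langle e_{j+1},w_j-w_t+g_j\rangle .$$

The terms $n\langle\pi,s\rangle$ in (18) and (19) cancel. Thus (17) holds in both cases with

$$C_1=\max\Big\{\frac{3M^2(W+1)}{2\delta},\ Z+\log N+\kappa(W+1)R+\frac{W^2}2+M\Big\}.$$

**Step 5: arbitrary intervals.** Set

$$W_1=\frac{8C_0+C_1+1}{c_0},\qquad\epsilon=\min\Big\{\epsilon_0,\frac1{W+W_1}\Big\}.$$

If $[t,t']$ contains no resting time, we use (16). Otherwise, let $u\le u'$ be its first and last resting times.

Call an interval $[j,j']$ between consecutive resting times *wide* if $\|w_i-w_j\|\ge W_1$ at some time $i\in[j,j']$. Applying (16) to $[j,i]$ and $[i,j']$ shows that a wide interval has

$$J(j,j')\le8C_0-c_0W_1=-(C_1+1).$$

Suppose that $[u,u']$ contains $l$ wide intervals. Removing them leaves $l+1$ possibly trivial intervals with resting endpoints. On each of these, $w$ stays within $W_1$ of its value at the latest resting time, and hence within $W+W_1$ of its initial value. By (17), each has $J\le C_1+1$. Consequently,

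$$J(u,u')\le C_1+1\le C_1+1+c_0W-c_0\|w_{u'}-w_u\|.$$

Adding (16) for $[t,u]$ and $[u',t']$ proves (12) with $c=c_0$ and $C=8C_0+C_1+1+c_0W$. ■

### 3.3 Convergence

We return to Bethe-ADMM. For large $\alpha$ we use the following sharpening of Lemma 1 of [5], which also rests on Pinsker's inequality.

**Lemma 5** *For $m,m'\in\mathcal M$ with $m'>0$, we have $\|P(m-m')\|^2\le\sigma\,d(m\|m')$.*

*Proof:* Let $\mathrm{TV}_\tau$ be the total variation distance between the distributions of $m_\tau$ and $m'_\tau$. In each table of $m_\tau-m'_\tau$, the positive part and the negative part both have $\ell_1$ norm at most $\mathrm{TV}_\tau$. The squared Euclidean norm of the table is thus at most $2\,\mathrm{TV}_\tau^2$, which is at most $d_\phi(m_\tau\|m'_\tau)$ by Pinsker's inequality. The projection $P$ annihilates the unshared tables, and each tree has at most $\sigma$ shared ones. ■

**Lemma 6** *There is a constant $K$, depending only on $\mathbb T$ and $k$, such that $\mathcal E^t\le\mathcal E^0+K\beta$ for all $\theta$, all $\alpha,\beta>0$ and all $t$.*

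*Proof:* If $\alpha\ge\beta\sigma/2$, the energy is nonincreasing by Lemmas 1 and 5. Otherwise, take $I=\Omega$ and

$$a_x=\frac{P\chi(x)}{\sqrt\sigma},\qquad s_x=\frac{\Delta(\chi(x))}{\beta\sigma}\ge0,\qquad\vartheta=\frac\alpha{\beta\sigma}\le1,\qquad w_t=\frac{\lambda^t-\lambda^*}{\beta\sqrt\sigma},\qquad g_t=\frac{r^t}{\sqrt\sigma}.$$

Define $z_t$ by (9) with $z_0=0$. Then

$$\frac{z_{t+1,x}-z_{t,x}}\vartheta=-\frac{\langle\theta+\lambda^t+\beta r^t,\chi(x)\rangle-\mathrm{OPT}}\alpha .$$

By (7), $p_t=p^t$ and $w_{t+1}=w_t+g_{t+1}$. Also $Ap_t=g_t$, so this is an orbit with defect zero. Comparing (8) with (10) gives $\mathcal E^t-\mathcal E^0=\beta\sigma J(0,t)$. The family $(a_x)$ depends only on $\mathbb T$ and $k$, so Lemma 4 gives the claim with $K=\sigma C$. ■

A bound on the energy does not directly control $\sum_t\Delta(m^t)$, because (8) contains a positive term. We control the weighted sum $\sum_tt\,\Delta(m^t)$ by a separate argument. Define

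$$\hat m^T=\frac2{T(T+1)}\sum_{t=1}^Tt\,m^t,\qquad\tilde\lambda^T=\frac1T\sum_{t=0}^{T-1}(\lambda^t+\beta r^t).$$

**Theorem 1** *Let $K=K(\mathbb T,k)$ be as in Lemma 6. Run Bethe-ADMM with arbitrary potentials and arbitrary $\alpha,\beta>0$, and put*

$$\Gamma=\alpha D+\frac{\|\lambda^*\|^2}{2\beta}+K\beta .$$

*For every $T\ge1$, the weighted average satisfies*

$$\big|\langle\theta,\hat m^T\rangle-\mathrm{OPT}\big|\le\frac{34\,\Gamma}T,\qquad\|P\hat m^T\|\le\frac4T\sqrt{\frac{2\Gamma}\beta},\tag{20}$$

*the plain average satisfies*

$$\big|\langle\theta,\bar m^T\rangle-\mathrm{OPT}\big|\le\frac{(17+13\log T)\,\Gamma}T,\qquad\|P\bar m^T\|\le\frac2T\sqrt{\frac{2\Gamma}\beta},\tag{21}$$

*and the averaged multiplier satisfies*

$$0\le\mathrm{OPT}-q(\tilde\lambda^T)\le\frac\Gamma T.\tag{22}$$

*Proof:* Let $\xi^t=\lambda^t-\lambda^*$ and $B=\sqrt{2\beta\Gamma}$. By Lemma 6, $\|\xi^t\|\le B$ for all $t$. In particular, $\|\lambda^*\|\le B$. Since $\beta r^t=\xi^t-\xi^{t-1}$ for $t\ge1$,

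$$\beta\sum_{t=1}^Tr^t=\xi^T-\xi^0,\qquad\beta\sum_{t=1}^Tt\,r^t=\sum_{j=0}^{T-1}(\xi^T-\xi^j).$$

This proves the consensus bounds in (20) and (21).

Let $U^t=\sum_{j<t}(\xi^j+\beta r^j)\in\mathcal C^\perp$. Each summand has norm at most $3B$. By (7), $\alpha\log(p^0(x)/p^t(x))$ equals $t\Delta(\chi(x))+\langle U^t,\chi(x)\rangle$ plus a number independent of $x$. Take expectations under the distributions of $m$ and $m^*$, and subtract. For all $m\in\mathcal M$, we obtain

$$t\Delta(m)+\langle U^t,m\rangle=\alpha\big(d(m\|m^t)-d(m\|m^0)-d(m^*\|m^t)+d(m^*\|m^0)\big).\tag{23}$$

By Lemma 6, $\alpha d(m^*\|m^t)-\alpha d(m^*\|m^0)\le\|\lambda^*\|^2/(2\beta)+K\beta$. The right side of (23) is therefore at least $-\Gamma$. At $t=T$, the left side is $T(\langle\theta+\tilde\lambda^T,m\rangle-\mathrm{OPT})$. Minimizing over $m$ and using weak duality gives (22).

Next, (23) with $m=m^t$ gives $t\Delta(m^t)\le\alpha D-\langle U^t,r^t\rangle$. Exchanging the order of summation,

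$$-\beta\sum_{t=1}^T\langle U^t,r^t\rangle=\sum_{j=0}^{T-1}\langle\xi^j+\beta r^j,\xi^j-\xi^T\rangle\le6B^2T=12\beta\Gamma T .$$

Hence, for every $T$,

$$\Sigma_T:=\sum_{t=1}^Tt\,\Delta(m^t)\le13\,\Gamma T .$$

Since $\Delta$ is affine and nonnegative, $0\le\Delta(\hat m^T)\le26\Gamma/T$. Summation by parts also gives

$$0\le T\Delta(\bar m^T)=\frac{\Sigma_T}T+\sum_{t=1}^{T-1}\frac{\Sigma_t}{t(t+1)}\le13\,\Gamma(1+\log T).$$

By (2), the objective error differs from $\Delta(m)$ by at most $B\|Pm\|$. This is at most $8\Gamma/T$ for $\hat m^T$ and $4\Gamma/T$ for $\bar m^T$, which completes the proof. ■

Theorem 1 gives the $O(1/T)$ ergodic rate with no relation between $\alpha$ and $\beta$. The first two terms of $\Gamma$ are those of the classical analysis, and the whole effect of instability is the term $K\beta$. The weighted average can be maintained online and needs no additional run of sum-product.

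For larger $\alpha$, the term $K\beta$ and the logarithm both disappear.

**Theorem 2** *Assume $\alpha\ge3\beta\sigma/8$. For every $T\ge1$,*

$$\big|\langle\theta,\bar m^T\rangle-\mathrm{OPT}\big|\le\frac{5\,\mathcal E^0}T,\qquad\|P\bar m^T\|\le\frac2T\sqrt{\frac{2\mathcal E^0}\beta}.$$

*If $\alpha>3\beta\sigma/8$, then $Pm^t\to0$ and $\langle\theta,m^t\rangle\to\mathrm{OPT}$. If $\alpha\ge\beta\sigma/2$, then (3) holds.*

*Proof:* Let $\omega=\min\{1/2,\alpha/(\beta\sigma)\}\in[3/8,1/2]$. Lemma 5 gives $\alpha d(m^{t+1}\|m^t)\ge\beta\omega\|r^{t+1}-r^t\|^2$. Sum (8) over $t<T$, using $r^0=0$ and $\|r^{t+1}-r^t\|^2\le2\|r^{t+1}\|^2+2\|r^t\|^2$. This yields

$$\mathcal E^T_\lambda+\sum_{t=1}^T\Delta_\lambda(m^t)\le\mathcal E^0_\lambda-\beta\big(4\omega-\tfrac32\big)\sum_{t=1}^{T-1}\|r^t\|^2+\beta(1-2\omega)\|r^T\|^2 .$$

Lemma 5 also gives $\alpha d(m^*\|m^T)\ge\beta\omega\|r^T\|^2$. Since $3\omega-1\ge4\omega-\frac32$, we conclude that

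$$\sum_{t=1}^T\Big(\Delta_\lambda(m^t)+\beta\big(4\omega-\tfrac32\big)\|r^t\|^2\Big)+\frac1{2\beta}\|\lambda^T-\lambda\|^2\le\mathcal E^0_\lambda .\tag{24}$$

For $\lambda=\lambda^*$, every term on the left is nonnegative. Thus $\Delta(\bar m^T)\le\mathcal E^0/T$ and $\|\lambda^T-\lambda^*\|^2\le2\beta\mathcal E^0$. The two bounds follow from (2) and $P\bar m^T=\lambda^T/(\beta T)$, as in Theorem 1.

If $\omega>3/8$, both $\Delta(m^t)$ and $\|r^t\|^2$ are summable, which gives the second claim. If $\omega=1/2$, take $\lambda=0$ in (24) and apply Jensen's inequality to obtain (3). ■

The right side of (3) is proportional to $\alpha$. At the smallest admissible $\alpha$, Theorem 2 therefore improves it by a factor of at least $2\max_\tau(2n_\tau-1)$. For edge decomposition we have $\sigma\le2$, so Theorem 2 already covers the setting $\alpha=\beta$. For general trees, that setting is covered by Theorem 1.

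### 3.4 Extension to MRFs with General Factors

The pairwise structure enters only through the facts recalled in Section 2.1, and these also hold on factor trees [15]. Let $\chi(x)$ list the indicator tables of the variables and factors, and let $\sigma$ count the shared variables and factors of a tree. Both theorems then hold with the same proofs.

## 4 Tightness Results

We analyze two small families of instances. Both use the standard initialization, and each nonzero potential belongs to a single tree.

### 4.1 Iterates vs Averages

The first example shows that the constant $3/8$ in Theorem 2 is optimal for every $\sigma$. It also shows that Theorem 1 cannot be deduced from convergence of the iterates.

**Proposition 1** *Let $\sigma\ge1$ be an integer and let $\beta\sigma/3\le\alpha<3\beta\sigma/8$. There is a binary MRF, decomposed into two trees that share $\sigma$ nodes and no edges, for which $\inf_{t\ge1}\|Pm^t\|>0$.*

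*Proof:* Use the labels $\pm1$. Take two stars with centers $x_+$ and $x_-$ and common leaves $x_1,\dots,x_\sigma$. Star $\pm$ has cost $-\alpha(Qx_\pm\sum_ix_i\pm x_\pm/2)$, where $Q\ge1$ is chosen below.

By (7) and induction, the distribution of star $\pm$ at time $t$ is proportional to

$$\exp\Big(tQx_\pm\sum_ix_i\pm\frac t2x_\pm\pm u_t\sum_ix_i\Big).$$

Indeed, the leaves then have some common mean $\pm M_t$ in star $\pm$, and the residual of a leaf at label $x$ is $\pm M_tx/2$. The same form therefore holds at time $t+1$, with

$$u_{t+1}=u_t-\frac\beta{2\alpha}\Big(M_t+\sum_{j\le t}M_j\Big),\qquad u_0=M_0=0 .$$

Put $X_t=t/2+\sigma u_t$ and $\ell=\beta\sigma/(2\alpha)\in(4/3,3/2]$. Then $X_0=0$, $X_1=1/2$ and $X_{t+1}-2X_t+X_{t-1}=-\ell(2M_t-M_{t-1})$.

Given that all spins of star $+$ agree, their mean is $\tanh X_t$. A given leaf disagrees with the center with probability at most $e^{-2tQ+2|u_t|}$. So $\eta_t=M_t-\tanh X_t$ satisfies $\eta_0=0$ and

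$$|\eta_t|\le2\sigma e^{3-2Q}\qquad\text{whenever }t\ge1\text{ and }|X_t|\le1 .$$

With $Y_t=(-1)^{t+1}X_t$ and $\psi(y)=\ell\tanh y-y$, the recursion gives

$$|Y_{t+1}-2\psi(Y_t)-\psi(Y_{t-1})|\le\ell\,(2|\eta_t|+|\eta_{t-1}|).\tag{25}$$

On $[0,1]$, the function $\psi$ is concave, with $\psi(0)=0$, $\psi'(0)>1/3$ and $\psi(1)>0$. Moreover, $\psi\le\frac{\sqrt3}2-\operatorname{artanh}\frac1{\sqrt3}<\frac14$ there. Choose $y_0\in(0,1/2)$ so small that $3\psi(y_0)$, $3\psi(1)$ and $2\psi(1/2)$ all exceed $y_0$.

By concavity, there is an $\varepsilon\in(0,\tanh y_0)$ such that $[y_0+5\varepsilon,1-5\varepsilon]$ contains $2\psi(1/2)$ and all numbers $2\psi(y)+\psi(y')$ with $y,y'\in[y_0,1]$. Choose $Q$ with $2\sigma e^{3-2Q}\le\varepsilon$. Induction using (25) gives $Y_t\in[y_0,1]$ for all $t\ge1$. Hence $|M_t|\ge\tanh y_0-\varepsilon>0$. ■

For $\sigma=3$ and $\alpha=\beta$, this is a five-node model on which Bethe-ADMM never approaches consensus. Its weighted averages nevertheless converge at rate $O(1/T)$.

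### 4.2 Plain Averages vs Weighted Averages

The quantity $\Gamma$ stays bounded as $\alpha\to0$. The second example therefore shows that $\log T$ in (21) cannot be replaced by any function of smaller order.

**Proposition 2** *There are a three-node binary MRF and constants $c,C>0$ such that, with edge decomposition and $\beta=1$,*

$$\lim_{\alpha\to0}\big(\langle\theta,\bar m^T\rangle-\mathrm{OPT}\big)\ge\frac{c\log T-C}T\qquad\text{for all }T\ge1 .$$

*Proof:* Take a path on three nodes with labels $0,1$, and irrational numbers $1/3<a<b<2/3$. If the middle node has label $1$, the first edge costs $-a$ and the second costs $b$. All other costs are zero, so $\mathrm{OPT}=0$.

Let $\pi_1^t$ and $\pi_2^t$ be the probabilities of label $1$ at the two copies of the middle node. Put

$$\delta_t=\pi^t_1-\pi^t_2,\qquad n_t=\sum_{j\le t}\delta_j,\qquad N_t=\sum_{j<t}(n_j+\delta_j).$$

Then $\delta_0=0$, and (7) gives

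$$\pi^t_1=\frac1{1+e^{(N_t-at)/\alpha}},\qquad\pi^t_2=\frac1{1+e^{(bt-N_t)/\alpha}} .$$

For $t\ge1$, neither $at$ nor $bt$ is an integer. By induction on $t$, the quantities $\delta_t,n_t,N_t$ therefore have integer limits as $\alpha\to0$. From now on we use the same symbols for the limits.

For $t\ge1$, we have $\delta_t=1$ if $N_t<at$, $\delta_t=-1$ if $N_t>bt$, and $\delta_t=0$ otherwise. The corresponding costs are $-a$, $b$ and $0$. Thus

$$\lim_{\alpha\to0}T\langle\theta,\bar m^T\rangle=\frac{b-a}2\sum_{t=1}^T|\delta_t|-\frac{a+b}2\,n_T .$$

By Lemma 6, $|n_T|=\lim_{\alpha\to0}\|\lambda^T\|$ is bounded independently of $T$.

Suppose that $t\ge1$ and $\delta_j=0$ for all $j\in[t,2t]$. Then $tn_t=N_{2t}-N_t$ lies between $(2a-b)t>0$ and $(2b-a)t<t$, which is impossible for an integer $n_t$. So every interval $[3^i,2\cdot3^i]$ contains a nonzero $\delta_j$, and $\sum_{t\le T}|\delta_t|\ge\lfloor\log_3T\rfloor$. ■

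## 5 Conclusions

We have shown that Bethe-ADMM solves the MAP LP relaxation at the ergodic rate $O(1/T)$ for every choice of its two parameters, provided that the average is weighted linearly. A lower bound on $\alpha/\beta$ is needed for the iterates themselves, and the sharp threshold is $3\sigma/8$. Below this threshold, the proof replaces monotonicity of the energy by a bound on its growth that is uniform in $\alpha$ and in the potentials. The true size of the constant $K$ for common decompositions remains open.
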